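# STABLE COLLECTIVE DECISIONS WITH CONVEX CRITERIA: FAST HIGH-ACCURACY SEARCH BEGINS AT EXPONENTIAL COMMITTEE SIZE

Claude

*Autonomous unpublished manuscript*

## FOREWORD

A committee has $N$ members, each with a normalized convex Lipschitz loss function on the $n$-dimensional cube. It seeks a decision that cannot be improved by more than $\varepsilon$ for all members but one. Such a decision exists as soon as $N\ge n+2$. This paper asks how large $N$ must be for it to be found quickly, when a query at a point reveals the values and subgradients of all $N$ functions.

A randomized algorithm is given that uses $\mathrm{poly}(n,\log(1/\varepsilon))$ queries if $N\ge(2n\log_2(1/\varepsilon))^{Cn}$. A lower bound shows that at high accuracy the exponential dependence on $n$ is necessary. For $\varepsilon=2^{-n^2}$, the worst-case number of queries is exponential in $n$ when $n+2\le N\le 2^{cn}$, and polynomial when $N\ge 2^{Cn\log n}$. Here $c$ and $C$ stand for positive absolute constants.

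## Contents

1. Introduction
2. The basic algorithm of search for a stable decision
3. Limits of all algorithms for smaller committees
4. Stability with respect to errors

References

## 1. INTRODUCTION

Many planning decisions are taken by a group. Several municipalities may have to agree on the capacities of a waste treatment system, or several agencies on an energy programme. Each participant may have consistent preferences while their votes form cycles.

Mikhalevich [9] developed stochastic methods of search for the most preferable decision of one decision-maker with convex preferences. He discussed their stability under random errors, and suggested collective problems as an application, provided that the intransitivity of the answers can be attributed to such errors. Here we consider a group that really disagrees, so that no single relation stands behind its answers.

The set of decisions is $D=[-1,1]^n$. Member $i=1,\dots,N$ has a loss function $u_i:D\to[0,1]$, which is convex and 1-Lipschitz in the norm $|\cdot|_\infty$. These assumptions hold throughout, as do $N\ge2$ and $0<\varepsilon\le1/2$. A *query* at $x$ returns the value and a subgradient of every $u_i$ at $x$.

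Suppose that a decision can be overturned when at most $a$ members dissent. We call $x$ *$(a,\varepsilon)$-stable* if

$$
\#\{i:\ u_i(y)\ge u_i(x)-\varepsilon\}>a\qquad\text{for every }y\in D. \tag{1}
$$

In multicriteria terms, $x$ remains weakly Pareto optimal, up to $\varepsilon$, after any $a$ criteria are removed. The case $a=0$ is solved by minimizing one $u_i$, so we take $a\ge1$.

Greenberg [6] proved that for continuous convex preferences on a compact convex set of dimension $n$, some decision is undefeated by every coalition of $q$ members whenever $q>nN/(n+1)$. Thus (1) has a solution, even with $\varepsilon=0$, if $N>(n+1)a$. Existence for smaller quotas is studied in [12].

Algorithms are known in special cases. When the losses are Euclidean distances to ideal points, (1) is the problem of finding Radon points and center points [4]. The closest work on general convex functions is that of Su and Vaidya [13], who treat the one-dimensional case in the language of faulty agents. In general dimension there are two elementary methods.

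- Search on a grid uses $O(1/\varepsilon)^n$ queries.
- Minimizing the average of the $u_i$ to within $\varepsilon/2$ solves (1) if $N\ge4a/\varepsilon$. Indeed, a point $y$ violating (1) would lower the average by more than $\varepsilon-(1+\varepsilon)a/N>\varepsilon/2$.

So either the number of queries or the size of the committee grows as a power of $1/\varepsilon$. We know of no published method for general convex functions that avoids both.

Section 2 gives one. If $N/a\ge(n\log_2(N/\varepsilon))^{Cn}$, a randomized algorithm solves (1) with a number of queries polynomial in $n$ and $\log(N/\varepsilon)$ (Theorem 1). Unlike the methods of [9], it uses values and subgradients rather than comparisons alone.

Section 3 gives a lower bound for all randomized algorithms, for $a=1$ and $n+2\le N\le\min(2^{cn},\varepsilon^{-c})$ (Theorem 2). At accuracy $2^{-n^2}$ the two results place the critical committee size between $2^{cn}$ and $2^{Cn\log n}$, although $n+2$ members suffice for existence (Theorem 3).

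## 2. THE BASIC ALGORITHM OF SEARCH FOR A STABLE DECISION

The algorithm works with aspiration levels, in the spirit of [14], and tightens them by bisection. A bisection step may cause large losses to some members, and the algorithm then tries to compensate them. If every compensation succeeds, the bisection ends at a stable decision. If one fails, the algorithm starts again from a configuration that has one more point than before. By Radon's theorem this happens at most $n$ times.

Write $v_+=\max(v,0)$. A *deficit* of member $i$ is a function $w\,(u_i-t)_+$, and $w>0$ is its *slope*. Deficits are convex. The zero function counts as a deficit of slope 1. If $d$ is a deficit and $s\ge0$, then $(d-s)_+$ is a deficit with the same slope.

For nonnegative numbers $v_1,\dots,v_N$, let $\sum^{(b)}v_i$ be their sum after the $b$ largest have been discarded. Fix the parameters

$$
L=\lceil\log_2(2N^2/\varepsilon)\rceil,\quad M=(L+1)(n+1),\quad W=2^M,\quad \eta=\frac1{4L},\quad \zeta=\frac{\eta}{16N^2W},
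$$

$$
R=\big\lceil 64\eta^{-2}\ln\big(20\eta^{-1}(2/\zeta)^n\big)\big\rceil,\qquad \Gamma=25L^2R(R+4)M .
$$

Then $R=O(n^2L^3)$ and $\Gamma=O(n^5L^9)$.

We first need to minimize a sum of deficits when a few unknown members may be ignored. This is done by optimizing over a random sample, a standard device in low-dimensional optimization (compare [3]).

**Lemma 1.** Let $h_1,\dots,h_N$ be deficits with slopes at most $W$. Let $b\in\{1,\dots,N\}$, $Q\ge1$ and $0<\delta<1/2$. There is a randomized procedure SEARCH$(h,b,Q)$, using $\mathrm{poly}(n,L)\log(1/\delta)$ queries, that either reports failure or returns a point $y$ with

$$
{\textstyle\sum^{(Rb)}}h_i(y)\le(1+\eta)Q. \tag{2}
$$

If some $y^*\in D$ satisfies $\sum^{(b)}h_i(y^*)\le Q$, failure is reported with probability at most $\delta$.

*Proof:*

Fix a grid of at most $(2/\zeta)^n$ points of $D$ that approximates every point of $D$ to within $\zeta$. In one trial, put each member into a sample independently with probability $p=1/(2b)$. Let $F$ be the sum of the sampled $h_i$. Minimize $F$ to within $p\eta/8$ by the ellipsoid method [10], which takes $\mathrm{poly}(n,L)$ queries. Round the result to a grid point $y$, which changes $F$ by at most $NW\zeta\le p\eta/8$. Query $y$ and return it if (2) holds.

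Suppose that $y^*$ exists. With probability at least $1/2$, the sample avoids the $b$ members discarded at $y^*$. Independently, by Markov's inequality, the other sampled terms sum to at most $(1+\eta/4)pQ$ at $y^*$ with probability at least $\eta/5$. So with probability at least $\eta/10$,

$$
F(y)\le(1+\eta/2)pQ. \tag{3}
$$

Next, fix a grid point $x$ with $\sum^{(Rb)}h_i(x)>0$. Let $v$ be the $(Rb)$-th largest of the $h_i(x)$. The numbers $\min(h_i(x),v)/v$ lie in $[0,1]$. Their sum is at least $Rb$, and also at least $v^{-1}\sum^{(Rb)}h_i(x)$. By Chernoff's inequality,

$$
F(x)\ge(1-\eta/4)\,p\,{\textstyle\sum^{(Rb)}}h_i(x) \tag{4}
$$

fails with probability at most $e^{-\eta^2R/64}$. By the choice of $R$, (4) holds on the whole grid with probability at least $1-\eta/20$.

Together, (3) and (4) imply (2). A trial therefore succeeds with probability at least $\eta/20$. Report failure after $\lceil20\eta^{-1}\ln(1/\delta)\rceil$ unsuccessful trials. ∎

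Call a report of failure *false* if such a point $y^*$ exists.

An *obstruction of order $k$ and strength $m$* consists of points $y_1,\dots,y_k\in D$ and deficits $d_1,\dots,d_N$, with slopes in $[1/2,\,2^{(L+1)(k-1)}]$, such that:

(A) each $d_i$ is at most 1 at all $k$ points, and is nonzero at no more than one of them;

(B) $\sum^{(m)}d_i(y)>m$ for every $y\in D$.

**Lemma 2.** There is no obstruction of order $n+2$.

*Proof:*

By Radon's theorem, the points can be divided into two groups whose convex hulls share a point $y$. By (A), each $d_i$ vanishes on one of the groups. By convexity it vanishes at $y$, which contradicts (B). ∎

The next lemma is the main step.

**Lemma 3.** Let $k\le n+1$, and let $m\ge a$ be an integer with $\Gamma m\le N$. Suppose an obstruction of order $k$ and strength $\Gamma m$ is given. If no false report occurs, then at most $L(M+1)$ calls of SEARCH produce either an $(a,\varepsilon)$-stable decision or an obstruction of order $k+1$ and strength $m$.

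*Proof:*

Put $E=(R+4)Mm$. For $r=0,\dots,L$ put

$$
\rho_r=N^{-2^{-r}},\qquad \tau_r=1-\rho_r,\qquad b_r=(2L-r)E,\qquad Q_r=12LR\,b_r .
$$

Then $\rho_{r-1}=\rho_r^2$ and $\tau_{r-1}=(1+\rho_r)\tau_r$. In particular $\tau_r\ge2^{-L-1}$. Also $b_0\le Q_0\le\Gamma m-1$.

The procedure has $L$ rounds. It keeps a point $z$ and allowances $s_i\in[0,N]\cup\{\infty\}$ with $d_i(z)\le s_i$. After round $r$ they will satisfy

$$
{\textstyle\sum^{(b_r)}}\big(d_i(y)-\rho_rs_i\big)_+>\tau_rQ_r\qquad\text{for every }y\in D. \tag{5}
$$

Initially $z=y_1$ and $s_i=1$. Since $d_i\le(d_i-1/N)_++1/N$, property (B) gives (5) for $r=0$.

*Beginning of round $r$.* Write $\rho=\rho_r$ and $\tau=\tau_r$, and define

$$
h_i=(d_i-\rho s_i)_+/\tau .
$$

These are deficits with slopes in $[1/2,\,2^{(L+1)k}]$. Call SEARCH$(h,b_r,Q_r)$. If it fails, then (5) holds for $r$ with the present $z$ and $s$, and the round ends.

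Otherwise we have a point $y$ and a set $B$ of at most $Rb_r$ members such that

$$
\sum_{i\notin B}h_i(y)\le(1+\eta)Q_r. \tag{6}
$$

The values $h_i(y)$ for $i\in B$ may be very large, and we try to reduce them.

*Compensation.* Let $x_j=\rho z+\tau y_j$ for $j=1,\dots,k$. By convexity $d_i(x_j)\le\rho s_i+\tau d_i(y_j)$, so

$$
h_i(x_j)\le d_i(y_j). \tag{7}
$$

Start with an empty set $Z$ of excluded members, and repeat the following step $M$ times.

For the current $y$, let $H_i=\max(1,h_i(y)-1)$ and

$$
d_i'=\begin{cases}0,&i\in Z,\\ (h_i-1)_+/H_i,&i\in B\setminus Z,\\ (h_i-h_i(y))_+,&i\notin B\cup Z.\end{cases}
$$

These deficits satisfy (A) for the $k+1$ points $x_1,\dots,x_k,y$. Indeed, by (7), a deficit of the second kind vanishes at every $x_j$, and it is at most 1 at $y$. A deficit of the third kind vanishes at $y$ and is at most $d_i(y_j)$ at $x_j$.

Their slopes are admissible for order $k+1$. If $h_i$ has slope $w$, then $h_i(y)-1\le h_i(y)-h_i(x_1)\le w$, because $u_i$ takes values in $[0,1]$. Hence $H_i\le\max(1,w)\le W$ and $1/2\le w/H_i\le w$.

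Call SEARCH$(d',m,m)$. If it fails, then (B) holds as well. In that case we stop with an obstruction of order $k+1$ and strength $m$.

Otherwise it returns $y'$ with $\sum^{(Rm)}d_i'(y')\le2m$. Add to $Z$ the $Rm$ discarded members, and the at most $4m$ others with $d_i'(y')>1/2$. Then replace $y$ by $y'$. This raises $\sum_{i\notin B\cup Z}h_i(y)$ by at most $2m$. For $i\in B\setminus Z$, the new value of $H_i$ is at most $\max(1,H_i/2)$.

*End of round $r$.* If all $M$ steps succeed, then $|Z|\le E$, and $h_i(y)\le2$ for $i\in B\setminus Z$. By (6),

$$
\sum_{i\notin Z}h_i(y)\le(1+\eta)Q_r+2Mm+2Rb_r\le Q_r+6LRE+E+4LRE\le Q_{r-1}. \tag{8}
$$

Set $z=y$. Take as new allowances $s_i'=\rho s_i+\tau h_i(y)$ for $i\notin Z$, and $s_i'=\infty$ for $i\in Z$. Then $d_i(z)\le s_i'$, and by (8) the finite allowances remain at most $N$.

To verify (5), suppose that $\sum^{(b_r)}(d_i(x)-\rho s_i')_+\le\tau Q_r$ at some point $x$. For $i\notin Z$,

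$$
(d_i(x)-\rho^2s_i)_+\le(d_i(x)-\rho s_i')_++\rho\tau h_i(y).
$$

Since $b_r+|Z|\le b_{r-1}$, summation and (8) give

$$
{\textstyle\sum^{(b_{r-1})}}(d_i(x)-\rho_{r-1}s_i)_+\le\tau Q_r+\rho\tau Q_{r-1}\le\tau_{r-1}Q_{r-1}.
$$

This contradicts (5) for $r-1$. So (5) holds for $r$ with the new allowances.

*Termination.* Suppose all $L$ rounds are completed. We have $\tau_L\le2^{-L}\ln N\le\varepsilon/(2N)$. If $z$ were not stable, some $y$ would satisfy $u_i(y)<u_i(z)-\varepsilon$ for all but at most $a$ members. The slopes are at least $1/2$, so those of these members with finite $s_i$ would satisfy

$$
d_i(y)\le(s_i-\varepsilon/2)_+\le\rho_Ls_i .
$$

As $b_L\ge a$, the left side of (5) would vanish for $r=L$. Hence $z$ is stable. ∎

**Theorem 1.** There is an absolute constant $C$ with the following property. If $a\ge1$ and

$$
N\ge a\,\big(n\log_2(N/\varepsilon)\big)^{Cn},
$$

then a randomized algorithm finds an $(a,\varepsilon)$-stable decision with probability at least $2/3$. Its number of queries is polynomial in $n$ and $\log(N/\varepsilon)$.

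*Proof:*

For large $C$ the assumption gives $N>3m_1$, where $m_1=a\Gamma^{n+1}$. Take any $y_1\in D$ and put $d_i=(u_i+1)/2$. These deficits lie in $[1/2,1]$, so $\sum^{(m_1)}d_i\ge(N-m_1)/2>m_1$ everywhere. This is an obstruction of order 1 and strength $m_1$.

Apply Lemma 3 repeatedly. The obstruction of order $k$ has strength $a\Gamma^{n+2-k}$. If no false report occurs, Lemma 2 shows that one of the first $n+1$ applications ends with a stable decision.

At most $(n+1)L(M+1)$ calls of SEARCH are made. Use fresh randomness in each, with $1/\delta$ equal to three times this number. ∎

## 3. LIMITS OF ALL ALGORITHMS FOR SMALLER COMMITTEES

We now construct hard instances. The auxiliary notation of Section 2 is not used here.

The coordinates are divided into blocks. Each block except the last carries a map whose approximate fixed points are hard to find. Away from such points, a small move in the block benefits a fixed fraction of the members. The others are compensated in the following blocks. Only a few members need the last block, and there all but one of them can be satisfied.

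The map follows the hidden-path constructions of Hirsch, Papadimitriou and Vavasis [7] and Rubinstein [11]. Lemma 4 is a finite version of the Lipschitz maps without approximate fixed points of [8]. Gao, Roghani, Rubinstein and Saberi [5] used a different recursion to show that a large relaxation of Sperner's problem remains hard. Here the recursion must preserve convexity, which is the purpose of Lemma 6.

For $T\ge1$, let $\Phi$ be the set of nonnegative vectors $(\lambda_0,\dots,\lambda_T)$ that have sum at most 1 and are supported within two consecutive indices.

**Lemma 4.** There is a map $\Psi:\Phi\to\Phi$, 40-Lipschitz in $|\cdot|_1$, such that:

(i) if $\lambda_t=0$ for all $t>q$, where $q\ge0$, then $\Psi_t(\lambda)=0$ for all $t>q+1$;

(ii) if $\lambda_T=0$, then $|\Psi(\lambda)-\lambda|_1\ge1/24$.

*Proof:*

Write $\lambda=h\gamma(p)$, where $h\in[0,1]$, $p\in[0,T]$ and $\gamma_t(p)=(1-|p-t|)_+$. We have

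$$
\min(1,|p-p'|)\le|\gamma(p)-\gamma(p')|_1\le2|p-p'|.
$$

Hence two points of $\Phi$ at distance $d$ satisfy

$$
|h-h'|\le d,\qquad \max(h,h')\min(1,|p-p'|)\le2d. \tag{9}
$$

Let $\pi_I$ be the projection on the interval $I$. Define $\Psi(\lambda)=H\gamma(P)$, where

$$
H=1-(1-|5h-1|)_+\min(1,p),\qquad
P=\begin{cases}0,&h\le1/5,\\ \pi_{[0,T]}\big(p+\pi_{[-1,1]}(5h-3)\big),&h>1/5.\end{cases}
$$

At $h=0$ the value is $\gamma(0)$, whatever $p$ is. The two pieces agree at $h=1/5$: there $H=0$ if $p\ge1$, and both formulas give $P=0$ if $p\le1$.

For fixed $p$, the map is 10-Lipschitz in $h$. For fixed $h$, replacing $p$ by $p'$ changes it by at most $5h\min(1,|p-p'|)$ if $h\le1/5$, and by at most $3\min(1,|p-p'|)$ otherwise. In both cases this is at most $15h\min(1,|p-p'|)$. So (9) gives the Lipschitz constant 40. Property (i) follows from $P\le p+1$.

For (ii) we may take $p\le T-1$. Suppose $d=|\Psi(\lambda)-\lambda|_1<1/24$.

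If $h\ge2/5$, then $H=1$. So $h>4/5$ and $P=p+1$, contrary to (9).

If $h<2/5$, then $H<1/2$ and $|P-p|\ge\min(1,p)\ge1-H>1/2$. Now (9) gives $\max(h,H)<1/6$, contrary to $H\ge1-5h$. ∎

We next hide this map in a cube $X=[-1,1]^r$ with $r\ge40$. In any dimension, let $\|x\|$ denote the root mean square of the coordinates of $x$. Let $K\ge K_0$, where $K_0\ge800^4$ is a sufficiently large absolute constant. Put

$$
\alpha=\frac1{800K},\qquad \nu(x)=\frac1r\sum_{j=1}^r\min(1,K|x_j|).
$$

The function $\nu$ is symmetric and subadditive, and $\nu(x)\le K\|x\|$.

Choose $v_0,\dots,v_T$ independently and uniformly in $X$, and write $V\lambda=\sum_t\lambda_tv_t$. Define

$$
A_t(x)=\max_{\lambda\in\Phi}\big(\lambda_t-\tfrac1{100}-4\nu(x-V\lambda)\big)_+,\qquad A=(A_0,\dots,A_T).
$$

The function $A_t$ depends only on $v_{t-1},v_t,v_{t+1}$.

We call the vectors $v_t$ *separated* if $\nu(V\lambda-V\lambda')\ge1/2$ whenever $\lambda,\lambda'\in\Phi$ differ by at least $1/100$ in some coordinate. We call $x$ *far from $t$* if $\nu(x-V\lambda)\ge1/2$ for all $\lambda\in\Phi$ with $\lambda_t\ge1/100$.

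**Lemma 5.** (a) The vectors are separated with probability at least $1-4T^2K^{-r/4}$. For fixed $x$ and fixed $v_s$, $s\ne t$, the point $x$ is far from $t$ with probability at least $1-K^{-r/4}$.

(b) If the vectors are separated, then $A$ maps $X$ into $\Phi$, and $G(x)=V\Psi(A(x))$ maps $X$ into $X$. Each coordinate $G_j$ is $640K$-Lipschitz in $\|\cdot\|$. If $A_T(x)=0$, then $|G_j(x)-x_j|\ge\alpha$ for at least $r/800$ indices $j$.

*Proof:*

(a) Fix $x$, a set $I$ of at most four indices, an index $t\in I$, and all $v_s$ with $s\ne t$. Consider the event that $\nu(x-V\mu)<1/2$ for some $\mu\in[-1,1]^I$ with $|\mu_t|\ge1/100$.

These vectors $\mu$ contain a net of at most $(8K)^4$ elements with accuracy $1/(4K)$ in each coordinate. On the event, some element $\mu'$ of the net satisfies $|x_j-(V\mu')_j|<2/K$ for more than $r/2$ indices $j$. For a given $\mu'$ these inequalities are independent, and each has probability at most $200/K$. The event therefore has probability at most

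$$
(8K)^4\,2^r(200/K)^{r/2}\le K^{5-3r/8}\le K^{-r/4}.
$$

Taking for $I$ the index $t$ and its neighbours proves the second assertion. Taking $x=0$ and summing over at most $4T^2$ choices of $I$ and $t$ proves the first.

(b) Suppose that $\nu(x-V\lambda)<1/4$ for some $\lambda\in\Phi$. If $A_t(x)>0$, its maximizer $\lambda'$ also satisfies $\nu(x-V\lambda')<1/4$. Separation then gives $\lambda_t'<\lambda_t+1/100$. Thus $A(x)\le\lambda$ coordinatewise, and the definition of $A$ gives

$$
|A(x)-\lambda|_1\le\tfrac1{50}+8\nu(x-V\lambda). \tag{10}
$$

If there is no such $\lambda$, then $A(x)=0$. In both cases $A(x)\in\Phi$.

At most four coordinates of $A(x)-A(x')$ are nonzero, so $|A(x)-A(x')|_1\le16K\|x-x'\|$. Lemma 4 now gives the Lipschitz bound for $G_j$.

Finally, let $A_T(x)=0$. If $\nu(x-G(x))<1/4$, apply (10) with $\lambda=\Psi(A(x))$. Lemma 4(ii) gives $1/24\le1/50+8\nu(x-G(x))$. So $\nu(x-G(x))>1/400$ in all cases. The coordinates with $|G_j(x)-x_j|<\alpha$ contribute at most $1/800$ to this value, and the claim follows. ∎

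Assume the vectors are separated. A *type* is a pair $(j,\sigma)$ with $1\le j\le r$ and $\sigma=\pm1$. The type is *favoured at $x$* if

$$
\Delta(x):=\sigma(G_j(x)-x_j)\ge\alpha .
$$

By Lemma 5, if $A_T(x)=0$, then at least a fraction $\beta=1/1600$ of the $2r$ types are favoured at $x$.

Put $\omega=2(640K)^2/\alpha$ and $\kappa=\alpha/112$. Given a type and a function $\varphi$ on a cube $Y$, define, by means of a Moreau envelope,

$$
b(x)=\sigma x_j+\frac\alpha2-\min_{\xi\in X}\big[\sigma G_j(\xi)+\omega\|\xi-x\|^2\big], \tag{11}
$$

$$
f(x,y)=\frac13\Big[1-\sigma x_j+\kappa\|x\|^2+\frac\kappa\omega\Big(b(x)+\frac\alpha8\varphi(y)\Big)_+\Big]. \tag{12}
$$

**Lemma 6.** Let $\varphi:Y\to[0,1]$ be convex and 1-Lipschitz in $|\cdot|_\infty$. Then $f$ has the same properties on $X\times Y$. Moreover, for $x\in X$ and $0<g\le1$ there is $x'\in X$, independent of the type and of $\varphi,y,y'$, such that

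$$
f(x',y')\le f(x,y)-K^{-7}g
$$

whenever the type is favoured at $x$ or $\varphi(y')\le\varphi(y)-g$.

*Proof:*

The function $b+\omega\|x\|^2$ is a maximum of affine functions. So the sum of the last two terms in (12) is the maximum of two convex functions, and $f$ is convex.

By the Lipschitz bound for $G_j$, the minimum in (11) lies between $\sigma G_j(x)-\alpha/8$ and $\sigma G_j(x)$. Hence

$$
\alpha/2-\Delta(x)\le b(x)\le5\alpha/8-\Delta(x). \tag{13}
$$

Since $\|\xi-x\|\le2$ on $X$, the function $b$ is $5\omega$-Lipschitz in $|\cdot|_\infty$. Thus the last two terms in the bracket of (12) are together $7\kappa$-Lipschitz in $x$. These estimates give the range and the Lipschitz bound of $f$.

Take $t=\kappa\alpha g/(32\omega)$ and $x'=x+t(G(x)-x)$. Change $y$ to $y'$ first, and then $x$ to $x'$. Since $|x'-x|_\infty\le2t$, the second change adds at most $-t\Delta(x)+\alpha t/8$ to $3f$. There are three cases.

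- If $\Delta(x)\ge\alpha$, then by (13) the last term of (12) vanishes at $x$ for every $y$. So $3f$ decreases by at least $7\alpha t/8$.
- If $\alpha/2<\Delta(x)<\alpha$, then $\varphi$ decreases by assumption, and the first change does not raise $f$. So $3f$ decreases by at least $3\alpha t/8$.
- If $\Delta(x)\le\alpha/2$, then $b(x)\ge0$. The first change lowers $3f$ by at least $\kappa\alpha g/(8\omega)=4t$. The second raises it by at most $3t$.

In every case $f$ decreases by at least $\alpha t/8$. This is an absolute constant times $K^{-6}g$, and it exceeds $K^{-7}g$ when $K_0$ is large. ∎

For the last block we use the restricted isometry property of random sign matrices [1]. There is an absolute constant $C_0$ such that, if $m\ge C_0k\ln(eN/k)$, some vectors $p_1,\dots,p_N\in\{-1,1\}^m$ satisfy

$$
\Big\|\sum_i\mu_ip_i\Big\|\ge\tfrac12|\mu|_2\qquad\text{for all }\mu\text{ with at most }k\text{ nonzero entries.} \tag{14}
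$$

Put $\varphi_i(y)=\|y-p_i\|^2/4$ on $[-1,1]^m$. These functions satisfy the assumptions of Lemma 6.

**Lemma 7.** Assume (14), with $k\ge2$. For every set $I$ of $k$ members and every $y\in[-1,1]^m$, there is $y'\in[-1,1]^m$ such that $\varphi_i(y')\le\varphi_i(y)-1/(64k^2)$ for all but at most one $i\in I$.

*Proof:*

Let $F_i$ be the convex hull of the points $p_s$, $s\in I\setminus\{i\}$. Suppose that every $F_i$ contains a point at distance less than $1/(4k)$ from $y$. Take one of these points. It gives weight at least $1/k$ to some $p_s$, while the point in $F_s$ gives $p_s$ weight zero. By (14) the two points are at distance at least $1/(2k)$, a contradiction.

So some $F_i$ is at distance at least $1/(4k)$ from $y$. The projection $y'$ of $y$ on this $F_i$ lowers the squared distance to each of its vertices by at least $1/(16k^2)$. ∎

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let

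$$
n+2\le N\le\min(2^{cn},\varepsilon^{-c}),\qquad \Lambda=\ln(eN/n).
$$

For every randomized algorithm making at most $Q$ queries, there is an instance with infinitely differentiable $u_i$ on which its output is $(1,\varepsilon)$-stable with probability at most

$$
n(Q+2)^2\,\varepsilon^{cn/\Lambda^2}.
$$

This remains true if a query at $x$ reveals all the $u_i$ on the set $\{y\in D:|y-x|_\infty\le\varepsilon\}$.

*Proof:*

*Parameters.* For a small absolute constant $c_1$, put

$$
k=\lfloor c_1n/\Lambda\rfloor,\quad \ell=\ln(eN/k),\quad r=\lfloor\beta k/4\rfloor,\quad L=\lceil2\ell/\beta\rceil,\quad m=n-rL,
$$

and let $K=\varepsilon^{-1/(14L)}$ and $T=Q+2$. The constant $c$ is chosen after $c_1$.

The assumptions give $\Lambda\le\ln N\le c\min(n,\ln(1/\varepsilon))$. For small $c$ we therefore have $r\ge40$ and $\ell\le(2+\ln(2/c_1))\Lambda$. Choose $c_1$ so that this implies $k\ell\le n/(C_0+1)$. As $rL\le k\ell$, we get $m\ge C_0k\ell$, and (14) is available.

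Furthermore, $L=O(\Lambda)$ and $r=\Omega(n/\Lambda)$. For small $c$ it follows that

$$
K\ge K_0,\qquad \frac{\sqrt\varepsilon}{64k^2}\ge3\varepsilon,\qquad 2\varepsilon\le\frac1{8K},\qquad K^{-r/4}\le\varepsilon^{cn/\Lambda^2},\qquad L+4\le n. \tag{15}
$$

*Types.* Give each member a type at each level $l=1,\dots,L$, so that the following holds. Whenever sets $S_1,\dots,S_L$ each contain at least a fraction $\beta$ of the types, fewer than $k$ members have their type outside $S_l$ at every level $l$.

Such an assignment exists. For independent uniform types, the property fails with probability at most

$$
4^{rL}\,e^{k\ell}\,e^{-\beta kL}\le e^{(0.35+0.5-1)\beta kL}<1.
$$

*The instance.* Write a decision as $(x^1,\dots,x^L,y)\in X^L\times[-1,1]^m$. Draw $v_0,\dots,v_T$. If they are not separated, use zero functions.

Otherwise put $f_i^{L+1}=\varphi_i$. For $l=L,\dots,1$, obtain $f_i^l$ from $f_i^{l+1}$ by (12), using the block $x^l$ and the type of member $i$ at level $l$. Finally put

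$$
u_i(x)=\mathbb E\,f_i^1\big((1-\varepsilon/4)x+\varepsilon U/4\big),
$$

where $U$ has a fixed smooth density with compact support in the interior of $D$. By Lemma 6, the $u_i$ satisfy our standing assumptions. They are infinitely differentiable, and $|u_i-f_i^1|\le\varepsilon/2$.

*Unstable decisions.* Suppose that $A_T(x^l)=0$ for every $l$. Then fewer than $k$ members are favoured at no level. Apply Lemma 7 to a set of $k$ members containing them. It gives $y'$ that lowers $\varphi_i$ by $g_{L+1}=1/(64k^2)$ for all but at most one of them.

For $l=L,\dots,1$, move $x^l$ by Lemma 6 with $g=g_{l+1}$, and put $g_l=K^{-7}g_{l+1}$. By downward induction, $f_i^l$ decreases by at least $g_l$ if member $i$ is favoured at some level $l'\ge l$, or gains $g_{L+1}$ in the last block.

So for all members but at most one, $f_i^1$ decreases by at least $g_1=\sqrt\varepsilon/(64k^2)\ge3\varepsilon$. For them $u_i$ decreases by at least $2\varepsilon$. The decision is therefore not $(1,\varepsilon)$-stable.

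*Information.* We use the usual argument that each query reveals only one more link of a random chain (see, for example, [2]).

Let $A^q=(A_0,\dots,A_q,0,\dots,0)$. Consider an auxiliary run in which the $q$-th query is answered from the instance built with $V\Psi(A^q)$ in place of $G$. If $A^q$ does not map into $\Phi$, zero functions are used. By Lemma 4(i), the functions used for this answer depend only on $v_0,\dots,v_{q+1}$.

Regard the output as query number $Q+1$. In the auxiliary run, the $q$-th query depends only on $v_0,\dots,v_q$ and on the algorithm's own randomness. By Lemma 5(a), outside an event of probability at most $(L+4)T^2K^{-r/4}$, two things hold:

- the vectors are separated;
- for each $q$, every block $x^l$ of the $q$-th query is far from every $t>q$.

Suppose they do. If $x$ is far from $t$, then $A_t$ vanishes within distance $1/(4K)$ of $x$ in $\|\cdot\|$. For any map into $X$, the minimum in (11) is attained within distance $\sqrt{2/\omega}\le1/(8K)$ of the argument. Hence the true and auxiliary functions $f_i^1$ agree within distance $1/(8K)$ of the $q$-th query in $|\cdot|_\infty$.

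By (15), the true and auxiliary answers coincide. By induction on $q$, so do the two runs. Every block of the output is far from $T$, so the output is not stable.

Averaged over the random vectors, the probability of success is thus at most $(L+4)T^2K^{-r/4}$. Some choice of the vectors gives at most this probability, and (15) completes the proof. ∎

Replacing every member by $a$ copies gives the same bound for $(a,\varepsilon)$-stability in a committee of $aN$ members. A comparison of two decisions can be computed from two queries, so the bound also applies to comparison methods.

For $n+2\le N\le100n$, large $n$ and $\varepsilon\le N^{-1/c}$, Theorem 2 requires $(1/\varepsilon)^{\Omega(n)}$ queries. In this range, search on a grid is optimal up to a constant factor in the exponent.

The two theorems together locate the critical committee size.

**Theorem 3.** Consider randomized search for a $(1,\varepsilon)$-stable decision with success probability $2/3$. There are absolute constants $c,C',C''>0$ such that the following hold.

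(a) If $N\ge(2n\log_2(1/\varepsilon))^{C'n}$, then $\mathrm{poly}(n,\log(1/\varepsilon))$ queries suffice.

(b) Let $\varepsilon=2^{-n^2}$, with $n$ large. If $n+2\le N\le2^{cn}$, then $2^{\Omega(n)}$ queries are necessary in the worst case. If $N\ge2^{C''n\log n}$, then $\mathrm{poly}(n)$ queries suffice.

*Proof:*

(a) If $N\ge4/\varepsilon$, minimize the average loss as in Section 1. Otherwise $\log_2(N/\varepsilon)\le4\log_2(1/\varepsilon)$, and Theorem 1 applies if $C'=2C$.

(b) The upper bound is a case of (a). For the lower bound, $\Lambda\le n$ in Theorem 2, so the probability of success is at most $n(Q+2)^22^{-cn}$. ∎

## 4. STABILITY WITH RESPECT TO ERRORS

In [9] the errors are random distortions of individual comparisons. In a committee, some members may instead be wrong systematically.

Suppose the queries are answered from fixed functions $\tilde u_i$ that satisfy the assumptions of Section 1. At most $f\le a$ unknown members are *faulty*, and their functions $\tilde u_i$ need not be related to their true losses. The other members satisfy $|\tilde u_i-u_i|\le\theta$ on $D$.

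**Theorem 4.** (a) Under the size condition of Theorem 1, with probability at least $2/3$ the output of its algorithm is $(a-f,\varepsilon+2\theta)$-stable for the committee of nonfaulty members and their true losses.

(b) Let $f=1$ and $\theta=0$, and let $n,N,\varepsilon$ be as in Theorem 2. Suppose that on every such instance an algorithm with $Q$ queries finds a $(0,\varepsilon)$-stable decision for the nonfaulty members with probability at least $1-1/(2N)$. Then

$$
2n(Q+2)^2\ge\varepsilon^{-cn/\Lambda^2}.
$$

*Proof:*

(a) Suppose a decision lowers the true loss by more than $\varepsilon+2\theta$ for all but at most $a-f$ nonfaulty members. Then it lowers $\tilde u_i$ by more than $\varepsilon$ for all but at most $a$ members. This is impossible if the output is $(a,\varepsilon)$-stable for the $\tilde u_i$.

(b) Given the functions $\tilde u_i$, any one of the $N$ members could be the faulty one. The distribution of the output is the same in all these cases. By the union bound, the output is $(1,\varepsilon)$-stable for the $\tilde u_i$ with probability at least $1/2$. Theorem 2 now applies. ∎

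Three questions remain open. The exponents in Theorem 3(b) differ by a factor of order $\log n$. We do not know whether the size condition in Theorem 1 can be made independent of $\varepsilon$. We also do not know whether Theorem 1 holds when the members only compare decisions, as they do in [9].
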